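# On the Message Complexity of Deadlock Detection Scheduling Across Sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** A site in a distributed system observes its local waits for free, yet any one of them may close a deadlock that spans several sites. This paper asks how many messages are needed to keep such a system under watch, over all detection algorithms and all schedules. We consider a synchronous, reliable, fully connected network, and we count messages but not their length or local computation. Let $n$ be the total number of remote requests that the sites can hold open, and consider runs with $W\ge n$ remote requests, $A$ aborts and arbitrarily many local waits. In the AND model the optimal worst-case cost is $\Theta(W\log n+An)$. A deterministic event-driven schedule attains it and detects a cycle through $s$ sites within $2s$ message delays. For runs without aborts, the optimal cost per remote request is $\Theta(\log n)$ in the single-request model, between $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$ in the OR model, and between $\Omega(n/\log^2 n)$ and $O(n)$ for generalized deadlocks. The last two upper bounds are expected costs of an error-free randomized detector, on runs that do not depend on its coins. The lower bounds hold for all error-free randomized detectors and every finite bound on the detection delay.

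**Keywords/Index Terms:** Deadlock detection scheduling, Message complexity, Deadlock persistence time, Request models

## 1 Introduction

In a distributed database, the wait-for graph is divided among sites. A wait between two sites costs the application a message, while a wait inside one site costs nothing. Deadlock detection threatens this economy, because a local wait can complete a cycle whose other edges lie elsewhere. A site that starts a detection after every local wait pays for activity that was meant to be free. A site that stays silent may leave a deadlock unnoticed.

Ling, Chen and Chiang [1] identified the choice of *when* to detect as a problem in its own right. They pointed out that a cheap detection algorithm does not ensure a low overall cost, and they found the best detection period when deadlocks form according to a Poisson process. The schedules they compare are all chosen without looking at the wait-for graph. This leaves a more basic question. If sites may use everything they observe, what is the least number of messages with which every deadlock can be caught?

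This paper answers the question in the worst case, for a synchronous, reliable, fully connected network with unrestricted message length and local computation. The answer depends sharply on the request model, as Table 1 shows. Here $n$ is the sum, over the sites, of the number of remote requests that a site can have open at once. The numbers of processes and of local waits do not appear in the bounds.

| Request model | Lower bound | Upper bound | Detector |
|---|---|---|---|
| Single request | $\Omega(\log n)$ | $O(\log n)$ | deterministic |
| AND | $\Omega(\log n)$ | $O(\log n)$ | deterministic |
| OR | $\Omega(\sqrt n)$ | $O(\sqrt{n\log n})$ | randomized, error-free |
| Generalized | $\Omega(n/\log^2 n)$ | $O(n)$ | randomized, error-free |

*Table 1: Amortized messages per remote request, for runs with at least $n$ remote requests and no aborts. Randomized costs are expectations on a run fixed in advance.*

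For the AND model we also determine the effect of aborts. With $W\ge n$ remote requests and $A$ aborts, whose victims are chosen by the application, the optimal cost is
$$\Theta(W\log n+An).$$
Tolerating a longer detection delay does not reduce this worst-case cost by more than a constant factor.

The AND schedule works by predicting the order in which remote requests will be granted. Each site receives a *permit* listing the dependencies that are likely under this prediction, and local waits cause no report while they stay within the permit. The permits are jointly acyclic, so every deadlock across sites violates one of them. The difficulty is to restore acyclicity after a violation without writing to every site. We do this with a potential function that pays for each revision of a permit.

Section 2 reviews earlier work, and Section 3 defines the model. Section 4 proves the bounds, first for the single-request and AND models and then for the OR and generalized models. Section 5 discusses what remains open.

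## 2 Background

The request models studied here are the standard ones surveyed by Knapp [2]. Table 2 lists representative earlier bounds, where $e$ is the number of wait-for edges and $N$ is the number of processes.

| Algorithm | Model | Messages |
|---|---|---|
| Chandy, Misra and Haas [3] | AND, OR | $O(e)$ per initiation |
| Bracha and Toueg [4] | Generalized | $4e$ per initiation |
| Kshemkalyani and Singhal [5] | Generalized | $2e$ per initiation |
| Cohen et al. [6] | Cycles under edge insertions | $O(e^{3/2}\sqrt{\log N})$ expected in total |
| Reporting each new dependency | AND, no aborts | $O(n)$ per remote request |

*Table 2: Earlier message bounds.*

The first four algorithms need no coordinator. The first three leave the number of initiations to the schedule, and the fourth has a cost that grows with the number of edges inserted.

The last row is the natural benchmark for this paper. In the manner of Menascé and Muntz [7] and Obermarck [8], a site condenses its local graph into dependencies between incoming and outgoing remote requests, and it reports each new one. We know of no better earlier bound that is independent of the number of local waits. Our AND detector reduces this $O(n)$ to $O(\log n)$, which is optimal.

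On scheduling, Ling et al. [1] combine the cost per initiation with a resolution cost that grows with persistence time, and obtain the frequency $O((\lambda N)^{1/3})$ for deadlock formation rate $\lambda$. Closest to our cost model is the work of Kanellakis and Papadimitriou [9] on distributed concurrency control. They express the number of messages a scheduler needs as the value of a game, which they prove PSPACE-complete. We bound the worst-case cost over all inputs of a given size.

Our methods draw on several sources. Local conditions under which a site may stay silent are standard in distributed monitoring [10, 11]. Blikstad et al. [12] use cutting planes to solve static two-party graph problems with near-linear communication. Dong et al. [13] solve static convex programs made of many small blocks with near-linearly many oracle calls. They place the entropic barrier [14] on outer approximations of the blocks, and our potential is the conjugate of that barrier. Chen et al. [15] detect cycles incrementally by pushing flow around cycles and charging the changes to a potential, an idea we also use. The additional requirement here is that the blocks change unobserved, so each site must hold at all times a test that justifies its silence.

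The randomized detector guesses a random consistent hypothesis, as in online learning [16]. One lower bound uses binomial trees [17], and all use Yao's averaging argument [18].

## 3 Remote Requests, Persistence Time and Detection Cost

The system has $k$ sites, each hosting any number of processes. Time advances in steps. Any site can send a message to any other, and a message sent in one step arrives at the start of the next. Communication within a site is instantaneous. There are no failures.

A process is *running* or *blocked*, and initially all are running. A running process may *block* by sending requests to other processes and fixing a monotone condition on the set of those requests that are granted. The condition is false for the empty set and true for the full set.

A request is *pending* at its receiver from its arrival until it is granted or its cancellation arrives. A running process may grant a pending request whenever it chooses, and a blocked process grants nothing. A blocked process resumes as soon as the grants it has received satisfy its condition. It may also be *aborted*, which makes it running at once. In both cases it cancels its remaining requests. One uninterrupted period in which a process is blocked is an *episode*.

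In the *single-request model* an episode has one request. In the *AND model* it needs all its requests granted, and in the *OR model* it needs any one of them. The *generalized model* allows any monotone condition.

**Definition 1.** A *deadlock* is a nonempty set $D$ of blocked processes, none of which would resume even if all its current requests were granted except those pending at members of $D$.

A deadlock persists as long as none of its members is aborted.

**Definition 2.** A request between different sites is *remote*. At the sender's site it is *outgoing*, and it is *open* there until its grant arrives or it is cancelled. At the receiver's site it is *incoming*, and it is open there while it is pending. Site $i$ has at most $n_i\ge1$ open remote requests at any time. The *capacity* of the system is $n=\sum_i n_i$. An *external event* at a site is an abort or the opening or closing of a remote request.

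Note that $k\le n$. A *run* is a finite, timed sequence of application events. A run with $W$ remote requests and $A$ aborts has at most $4W+A$ external events.

A *detector* is a protocol that acts at each site in each step, after the application events of that step. It knows the $n_i$, observes local events, and may send messages and raise an *alarm*. It cannot delay or refuse application events. One site may take the additional role of *coordinator*.

**Definition 3.** Let $\Delta\ge1$. A detector is *$\Delta$-correct* if the following hold for every run and every outcome of its coins.

1. An alarm is raised at step $t$ only if a deadlock exists at one of the steps $t-\Delta,\dots,t$.
2. If $D$ is a deadlock at step $t$ and none of its members is aborted in the next $\Delta$ steps, some site raises an alarm at one of the steps $t,\dots,t+\Delta$.

The *cost* of a detector on a run is the expected number of messages it sends.

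Thus $\Delta$ bounds the time for which a deadlock persists undetected. Aborts are part of the run, so the cost does not include the selection of victims.

## 4 Mathematical Analysis

We begin with the AND model, which includes the single-request model.

The *local graph* $G_i$ has as vertices the current episodes at site $i$, its pending local requests and its open remote requests. Arcs lead from each episode to its requests, and from each request pending at the site to the current episode of its receiver, if there is one. Every cycle in $\bigcup_iG_i$ gives a deadlock, and every deadlock contains such a cycle. A *dependency* of a site's graph is a pair $(a,b)$ such that $a$ is incoming, $b$ is outgoing, and the graph has a path from $a$ to $b$.

**The sites.** Each site holds a permit, which is a set of pairs of remote requests and is initially empty. A *report* consists of $G_i$ and the names of the episodes aborted at the site in that step. A site reports to the coordinator in every step in which it has an external event. It also sends a *violation report* as soon as $G_i$ has a dependency outside its permit, but only once for each permit it is given. If $G_i$ itself has a cycle, the site raises an alarm.

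**The coordinator.** The coordinator works in phases. Let $H_i$ be the union of the graphs reported by site $i$ in the current phase, with all episodes known to be aborted deleted. Let $H=\bigcup_iH_i$, and let $T_i$ be the set of remote requests in $H_i$. Thinking of $y_a$ as the time at which $a$ will be granted, define
$$K_i=\{y\in(0,1)^{T_i}: y_a>y_b\text{ for every dependency }(a,b)\text{ of }H_i\}.$$
The coordinator keeps weights $\theta_i\in\mathbb R^{T_i}$. Let $\mu_i$ be the distribution on $K_i$ with density proportional to $e^{\langle\theta_i,y\rangle}$, and let
$$\Psi=\sum_i\ln\int_{K_i}e^{\langle\theta_i,y\rangle}\,dy .$$
A site with $T_i=\emptyset$ contributes zero.

To *renew* site $i$ is to store $\nu_i:=\mu_i$ and compute the permit
$$L_i=\{(a,b)\in T_i\times T_i: a\text{ incoming},\ b\text{ outgoing},\ \nu_i(y_a\le y_b)\le 1/8\}.$$
The *drift* of site $i$ is the total variation distance between $\mu_i$ and $\nu_i$.

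In each step the coordinator first enters the new reports into $H$. If $H$ has a cycle, it raises an alarm and does nothing else. Otherwise it performs an *update*.

- **U1.** If $\sum_i|T_i|>2n$, start a new phase. Replace each $H_i$ by the latest graph reported by site $i$, set all weights to zero, renew all sites, and skip U2.
- **U2.** Give weight zero to new coordinates. Divide all weights by $r+1$, where $r$ is the number of aborts reported since the previous update. If $r>0$, renew all sites. Otherwise renew the sites whose $T_i$ has grown.
- **U3.** Renew every site whose drift is at least $1/8$.
- **U4.** While $\bigcup_iL_i$ contains a directed cycle, take a simple cycle $a_1,\dots,a_m,a_{m+1}=a_1$, with $(a_j,a_{j+1})\in L_{i_j}$, and *push* along it. That is, replace each $\theta_i$ by
$$\theta_i-x\sum_{j:\,i_j=i}(\mathbf e_{a_j}-\mathbf e_{a_{j+1}}),$$
where $\mathbf e_a$ is the unit vector of $a$ and $x$ increases from zero until some drift reaches $1/8$. Renew every site whose drift has reached $1/8$.
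- **U5.** Send $L_i$ to every site $i$ renewed in this step.

All these operations keep the weights *balanced*:
$$\sum_{i:\,a\in T_i}\theta_{i,a}=0\quad\text{for every remote request }a. \tag{1}$$
The first lemma bounds the range of the potential and the effect of aborts on it.

**Lemma 1.** A phase starts with $\Psi\le0$. From the end of U1–U2 onward in every update, $\Psi\ge-2n\ln(2n)$. Within a phase, $\Psi$ increases by at most $2n\ln(r+1)$ between the end of one update and the end of U2 in the next. ▲

Proof: The first claim holds because the weights are zero and each $K_i$ lies in the unit cube.

For the second, $H$ is acyclic and $\sum_i|T_i|\le2n$. Number the $M\le2n$ remote requests of $H$ so that the numbers decrease along paths. Confine the request numbered $j$ to the interval $((j-1)/M,j/M)$. This defines a cube, with center $y^*$, whose projection on each $T_i$ lies in $K_i$. By Jensen's inequality,
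$$\int_{K_i}e^{\langle\theta_i,y\rangle}dy\ \ge\ M^{-|T_i|}e^{\langle\theta_i,y^*\rangle}.$$
We take logarithms and sum over $i$. The terms in $y^*$ cancel by (1), which gives the claim.

For the third, let $H'$, $K_i'$ and $\theta_i$ be the graph, sets and weights at the end of the earlier update. Extend them by the new coordinates, unconstrained and with weight zero, which does not change $\Psi$. Let $\ell_a\in\{0,\dots,r\}$ be the number of newly aborted episodes reachable from $a$ in $H'$, with $\ell_a=0$ if $a$ is not in $H'$.

The map $y\mapsto(\ell+y)/(r+1)$ takes $K_i$ into $K_i'$. To see this, let $(a,b)$ be a dependency of $H_i'$, so that $\ell_a\ge\ell_b$. If it is still a dependency of $H_i$, then $y_a>y_b$. Otherwise some path from $a$ to $b$ passed through an aborted episode. That episode is not reachable from $b$, since $H'$ is acyclic, and so $\ell_a\ge\ell_b+1$. In both cases $\ell_a+y_a>\ell_b+y_b$. Hence
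$$\int_{K_i'}e^{\langle\theta_i,z\rangle}dz\ \ge\ (r+1)^{-|T_i|}\,e^{\langle\theta_i,\ell\rangle/(r+1)}\int_{K_i}e^{\langle\theta_i,y\rangle/(r+1)}dy .$$
We again take logarithms and sum. The terms in $\ell$ cancel by (1). ■

We use the following facts about log-concave distributions [19, Section 5]. A nonconstant linear function of a random vector with a log-concave density has a log-concave density. If a real random variable $Z$ has a log-concave density and standard deviation $\sigma$, then $\Pr(Z\le\mathbb EZ)\ge1/e$ and the density is everywhere at most $1/\sigma$.

Suppose that such a $Z$ has $\Pr(Z\le0)\le1/4$. Then $1/e-1/4\le\Pr(0<Z\le\mathbb EZ)\le\mathbb EZ/\sigma$, and therefore
$$\mathbb EZ\ge\sigma/9. \tag{2}$$

**Lemma 2.** Every push stops at a finite $x$. The total variation distances by which it moves the $\mu_i$ add up to at most $9/2$ times the decrease in $\Psi$. ▲

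Proof: Let $Z_j=y_{a_j}-y_{a_{j+1}}$ under $\mu_{i_j}$, let $\sigma_j$ be its standard deviation, and let $U_i=\sum_{j:i_j=i}Z_j$. During the push all drifts are at most $1/8$. Since the pairs of the cycle are permitted, $\Pr(Z_j\le0)\le1/4$. Each $\mu_i$ is log-concave, so (2) gives
$$\frac{d\Psi}{dx}=-\sum_j\mathbb EZ_j\le-\frac19\sum_j\sigma_j .$$
The density of $\mu_i$ satisfies $\partial_x\mu_i=-(U_i-\mathbb EU_i)\mu_i$. The combined speed of the distributions in total variation is therefore
$$\sum_i\frac12\,\mathbb E|U_i-\mathbb EU_i|\ \le\ \frac12\sum_j\sigma_j\ \le\ -\frac92\,\frac{d\Psi}{dx}.$$
Integration proves the second claim.

At a site on the cycle, $U_i$ is a nonconstant linear function, because its positive coefficients belong to incoming requests and its negative ones to outgoing requests. As $x\to\infty$, $\mu_i$ concentrates near the face of the closure of $K_i$ on which $U_i$ is smallest. That face has measure zero, so the drift tends to 1. By continuity it reaches $1/8$ at a finite $x$. ■

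Lemma 2 does not depend on the length of the cycle. This is what keeps the number of sites out of the cost per remote request.

**Theorem 1.** In the AND model, the deterministic detector above sends $O((W+n)\log n+An)$ messages on every run with $W$ remote requests and $A$ aborts. An alarm at step $t$ implies a deadlock at step $t-1$ or $t$. If a cycle through $s$ sites exists at step $t_0$, an alarm is raised at one of the steps $t_0,\dots,t_0+2s$, unless the cycle is broken by an abort first. In particular, the detector is $2k$-correct. ▲

Proof: *Cost.* Consider a phase in which U2 processes $A'$ aborts in total. In an update with $r=0$, the new reports condition each $\mu_i$, extended by any new coordinates, on a subset of its support. If mass $q$ is removed, then $\mu_i$ moves by $q$ and its term in $\Psi$ falls by $-\ln(1-q)\ge q$.

By Lemma 1, these conditionings and the pushes together lower $\Psi$ by at most $2n\ln(2n)+2nA'\ln2$ during the phase. With Lemma 2, they move the distributions by at most $9/2$ times that amount in total.

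Suppose a site is renewed in U3 or U4. Since its previous renewal, its distribution has moved by at least $1/8$. It has done so only through conditionings and pushes, because any other change causes a renewal in U1 or U2. The phase therefore has at most
$$72\,n\,(\ln(2n)+A'\ln2)$$
renewals in U3 and U4. Each push ends with a renewal, so U4 terminates.

A remote request enters the sets $T_i$ at most twice in the whole run, once at each end. A phase starts with $\sum_i|T_i|\le n$, so the number of phases is $P\le1+2W/n$. Steps U1 and U2 account for at most $k(P+A)+2W$ renewals. Each renewal causes at most one permit message and one violation report. There are at most $4W+A+k$ other reports, including violations of the initial permits. Adding these terms gives the stated bound.

*No false alarms.* A cycle in $G_i$ is a deadlock. Suppose that $H$ has a cycle at step $t$. None of its episodes was aborted by step $t-1$, since the abort would have been reported.

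If any of these episodes had ended by step $t-1$, let $v$ be the first to end, and let $v\to a\to v'$ be the next two arcs of the cycle. Since $v$ resumed, $a$ had been granted. But $a$ was pending during $v'$, so it could be granted only after $v'$ had ended. This contradicts the choice of $v$. All episodes on the cycle are therefore in progress at step $t-1$, and all its requests are still pending. This is a deadlock.

*Persistence time.* After every update, $L_i$ contains all dependencies of $H_i$. Indeed, a missing dependency $(a,b)$ would have $\nu_i(y_a\le y_b)>1/8$ and $\mu_i(y_a\le y_b)=0$, so the drift would exceed $1/8$. For the same reason, a violation report against the latest permit leads to a renewal in the next update. It occurs in U3 if it has not already occurred in U1 or U2.

Let $\Gamma$ be a cycle through $s$ sites that exists from step $t_0$ on. The case $s=1$ is immediate, so let $s\ge2$. Call a site of $\Gamma$ *exposed* once the coordinator has received a report that the site sent at step $t_0$ or later. From then on, $H_i$ contains that site's part of $\Gamma$, even after a change of phase.

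Suppose there is no alarm at a step $t\ge t_0$. After the update in that step the permits are jointly acyclic. Some site $i$ therefore has a dependency of $\Gamma$ outside its latest permit $L_i$, and this site is not exposed.

The site holds $L_i$ at step $t+1$, so by then it has sent its violation report for $L_i$. Had it sent that report before step $t$, the permit would already have been renewed. Hence it sent the report at step $t$ or $t+1$, and it is exposed by step $t+2$.

Thus a new site is exposed every two steps until an alarm is raised. When all $s$ sites are exposed, $H$ contains $\Gamma$. ■

Theorem 1 can be restated for the long-run average cost used in [1].

**Corollary 1.** In the AND model, suppose that the expected numbers of remote requests and aborts up to step $t$ are at most $\rho t+o(t)$ and $\lambda t+o(t)$. Then the long-run expected number of detection messages per step is $O(\rho\log n+\lambda n)$. ▲

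Proof: Apply Theorem 1 to the first $t$ steps, take expectations, and divide by $t$. ■

No Poisson or independence assumption is needed. The detector is deterministic, so the application may also react to its alarms.

We next show that no detector does better in the worst case. Each lower bound is proved by constructing a random run and bounding the average cost of every deterministic $\Delta$-correct detector on it. Fixing the coins of a randomized detector, and then averaging over them, gives the same bound for some fixed run.

A *window* consists of one step with specified local events, followed by $\Delta$ steps with no application events. Every window will be preceded by $\Delta$ steps without a deadlock. The two lemmas about windows, Lemmas 3 and 5, hold for any fixed history before the window.

**Lemma 3.** Suppose that a window can begin with a local event at site 1 or with a local event at site 2. Suppose that neither event alone creates a deadlock, but the two together do. If one of the two is chosen uniformly at random, the expected number of messages sent in the window is at least $1/2$. ▲

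Proof: Otherwise no message is sent under either choice. Let both events happen. By induction on the steps, no message is sent in this window either. Site 2 sees what it would see if only its own event had happened, and every other site sees what it would see if only the event at site 1 had happened. Some site must raise an alarm in the window. It then also does so in a run without a deadlock in or just before the window, contrary to Definition 3. ■

**Theorem 2.** Let $n$ be sufficiently large, let $W\ge n$, and consider two sites with $n_1=n_2=\lfloor n/2\rfloor$. For every finite $\Delta$ and every $\Delta$-correct detector, possibly randomized, the following hold with constants independent of $\Delta$.

(a) In the single-request model, some run with at most $W$ remote requests and no aborts has cost $\Omega(W\log n)$.

(b) In the AND model, for every $A\ge0$, some run with at most $W$ remote requests and at most $A$ aborts has cost $\Omega(W\log n+An)$. ▲

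Proof: (a) An *item* is a pair of processes at different sites, a *foot* and a *head*, with the foot blocked on the head. Its *type* is the site of its head.

A *tree of rank $j$* has a root item and one subtree of each rank $0,\dots,j-1$. The type of a tree is the type of its root. The subtrees have the opposite type, and their root heads are blocked on the foot of the root. These waits are local. A tree of rank $j$ has $2^j$ items, and its root head is running unless the tree is a subtree of another.

Two trees of rank $j$ and opposite types can be *linked* into a tree of rank $j+1$, by letting the root head of either one block on the root foot of the other. The two possible links are local events at different sites, and they produce trees of different types. Together they would form a cycle. Lemma 3 therefore applies to them.

Let $r=\lfloor\log_2n\rfloor-2$. Build one tree of rank $r$ of each type, which takes $2^{r+1}\le n/2$ remote requests. Then repeat the following round.

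1. In both trees, the root head grants its foot. The foot grants the heads waiting for it and then requests its own head again. This uses two remote requests. There is now one tree of each type for each rank below $r$, and one extra tree of each type of rank 0.
2. For $j=0,\dots,r-1$ in turn, there are two trees of rank $j$ of each type. Form two pairs, each with opposite types. Link the first pair in a random direction at the start of a window. After the window, link the second pair so as to obtain the other type.

The round ends with one tree of rank $r$ of each type, and its expected cost is at least $r/2$. There are enough remote requests for $\lfloor W/4\rfloor$ rounds.

(b) By (a), it suffices to force a cost of $\Omega(An)$ when $A\ge2$. Let $m=\lfloor n/2\rfloor-1$. For $j=1,\dots,m$, a process $v_j$ at site 2 is blocked on a process $u_j$ at site 1, which is blocked on a running local process $h_j$. A process $p$ at site 1 is blocked on a process $q$ at site 2, which is blocked on a running local process $q'$. These $m+1$ remote requests are the only ones in the run.

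At the start of a round, a process $p'$ at site 1 blocks on $p$, and $q'$ blocks on fresh running processes $g_1,\dots,g_m$ at site 2. For each $j$ there is then a window in which, at random, either $h_j$ blocks on $p'$ or $g_j$ blocks on $v_j$. The only possible cycles are
$$u_j\to h_j\to p'\to p\to q\to q'\to g_j\to v_j\to u_j,$$
and each needs both events for the same $j$. By Lemma 3, the expected cost of the round is at least $m/2$.

To end the round, abort $p'$ and $q'$, and let $p'$ grant the $h_j$ that are waiting for it. Nothing waits for the old $g_j$ any longer, so they lie on no future cycle. We can therefore perform $\lfloor A/2\rfloor$ rounds. ■

Each abort in (b) can be made the resolution of a real deadlock. Let the victim also wait for one additional local process, which blocks on the victim after the last window of the round. A pause of $\Delta+1$ steps after the aborts separates these deadlocks from the next window.

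Theorems 1 and 2 settle the AND model. In the OR and generalized models, the possible orders of grants are no longer described by a convex set, so we work with the orders themselves.

Given the state of a site and a set $X$ of its open outgoing requests, *reduce* the state as follows. Treat the requests in $X$ as granted, and let running processes grant their pending local requests until nothing changes. Let $F(X)$ be the set of open incoming requests whose receivers end up running.

The *summary* of the state consists of the open remote requests and the map $F$. A linear order of remote requests *fits* the summary if every open incoming request $b$ belongs to $F(X)$, where $X$ is the set of open outgoing requests that precede $b$.

A site has a *local deadlock* if some process stays blocked when $X$ contains all open outgoing requests. The processes that stay blocked then form a deadlock.

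**Lemma 4.** (a) If no abort occurs in steps $t_0+1,\dots,t$ and there is no deadlock at step $t$, then some order fits all summaries of steps $t_0,\dots,t$.

(b) If there is a deadlock at step $t$, then either some site has a local deadlock or no order fits all summaries of step $t$. ▲

Proof: (a) Continue the run from step $t$ in the following fictitious way. Grant all requests still in transit. Then let running processes grant everything pending at them, with no further blocking, until nothing changes. Any processes left blocked would have formed a deadlock at step $t$, so none are left. Order the remote requests by their grants in the extended run, placing those that are never granted last.

Take a site's state at a step $u\in[t_0,t]$, an open incoming request $b$, and the set $X$ of open outgoing requests preceding $b$. Consider the moment at which $b$ is granted, or the end of the extended run if it never is. The receiver of $b$ is running at that moment. Moreover, $X$ contains every outgoing request that was open at step $u$ and has been granted by then.

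Among the site's episodes current at step $u$, consider those that have ended by this moment. None was aborted. By induction on the order in which they ended, each also ends in the reduction with $X$. Hence $b\in F(X)$.

(b) Let $D$ be a deadlock, and let $B$ be the set of current remote requests of members of $D$ that are pending at members of $D$. By Definition 1, a reduction with $X\cap B=\emptyset$ releases no member of $D$. If $B$ is empty, there is therefore a local deadlock. Otherwise, in any order, the first element of $B$ violates the summary of its receiver's site. ■

**Theorem 3.** In the OR and generalized models there are $4$-correct randomized detectors whose cost, on every fixed run with $W$ remote requests and $A$ aborts, is
$$O\big((W+n+An)\sqrt{n\log n}\big)\quad\text{and}\quad O\big((W+n+An)\,n\big),$$
respectively. ▲

Proof: Fix a threshold $d$. Call site $i$ *small* if $n_i\le d$ and *large* otherwise. There are at most $n/d$ large sites. Every site notifies the coordinator of its external events and raises an alarm on a local deadlock. A small site also sends its summary whenever the summary changes.

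The coordinator works in rounds, the first of which begins at step 1. It keeps the starting step $t_0$ of the current phase, initially 1.

1. It polls the large sites. They answer in the next step, $t$, with all their summaries up to $t$. At step $t+1$ the coordinator thus knows all summaries of all sites up to $t$.
2. Let $Q$ be the set of remote requests in the summaries of steps $t_0,\dots,t$. If $|Q|>2n$, or if an abort occurred in steps $t_0+1,\dots,t$, it starts a new phase by setting $t_0=t$ and recomputing $Q$. Let $\Pi$ be the set of orders of $Q$ that fit all summaries of steps $t_0,\dots,t$.
3. If $\Pi$ is empty, it raises an alarm in every step until it hears of an abort later than $t$. It then begins the next round.
4. Otherwise it draws $\pi\in\Pi$ uniformly and sends it to the large sites. A large site complains, once, if $\pi$ fails to fit one of its summaries later than $t$. The coordinator makes this check itself for the small sites. It begins the next round when it learns of such a failure or of an external event later than $t$. Complaints about earlier rounds are ignored.

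*Correctness.* By Lemma 4(a), an alarm by the coordinator implies a deadlock in the preceding step.

Conversely, suppose that a deadlock persists through steps $u,\dots,u+4$ and that no site has a local deadlock in that time. By Lemma 4(b), a round with its answer step in $[u,u+3]$ finds $\Pi$ empty and raises an alarm by step $u+4$. If $u\le2$, the first round is such a round.

Otherwise consider the last round with answer step $t<u$. If its $\Pi$ was empty, then either the alarm is still raised at step $u$ or the next round has begun by then. If it drew an order $\pi$, then step $u$ has an external event or a summary that $\pi$ does not fit. The large sites have $\pi$ by step $u+1$, so the next round begins by step $u+2$ and has its answer step by $u+3$.

*Number of rounds.* Call a round *quiet* if it draws an order, is followed by another round, and has no external event in $(t,t']$, where $t$ and $t'$ are the two answer steps. At most $4W+A+1$ rounds are not quiet.

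The *expiry* of an order in $\Pi$ is the first step after $t$ that has an external event or a summary that the order does not fit. It is infinite if there is no such step. Since the run is fixed, expiries do not depend on the draw. Call a draw *lucky* if at least half the orders in $\Pi$ expire no later than $\pi$. Given the past, a draw is lucky with probability at least $1/2$.

A quiet round leaves $Q$ and $t_0$ unchanged, and its order expires by step $t'$. A lucky quiet round therefore removes at least half of $\Pi$. Within a phase, $\Pi$ grows only when a request joins $Q$, and then by a factor of at most the new size of $Q$. An empty $\Pi$ makes its round the last of the phase. Thus a phase has at most $1+\log_2((2n)!)$ lucky quiet rounds.

A phase starts with $|Q|\le n$, and it ends only after an abort or after more than $n$ openings of requests. There are therefore at most $1+A+2W/n$ phases. It follows that the number of lucky draws is always $O((W+n+An)\log n)$. The expected number of draws is at most twice this bound. Hence the expected number of rounds is $O((W+n+An)\log n)$, and each costs at most $4n/d$ messages.

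*Small sites.* Between two external events at a site, its open remote requests are fixed. A local grant or resumption leaves $F$ unchanged, and blocking can only shrink the sets $F(X)$. The summary of a small site thus changes at most $d2^d$ times in such a period.

In the OR model it changes at most $d$ times. A request $b\in F(\emptyset)$ belongs to every $F(X)$. Once $b\notin F(\emptyset)$, all processes reachable from its receiver along pending local requests are blocked, and they remain in the same episodes until the next external event. So every change removes a request from $F(\emptyset)$.

The total cost is therefore $O\big((W+n+An)(n\log n/d+c)\big)$, where $c=d$ in the OR model and $c=d2^d$ in general. We take $d=\sqrt{n\log n}$ and $d=\frac12\log_2n$, respectively. ■

These polynomial costs cannot be avoided. An OR request can leave the system free of deadlock for a single reason, hidden at one of many sites. The next lemma shows that the detector has to search for that site, even if it uses clocks and silence to convey information.

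**Lemma 5.** Suppose that a window begins with local events at a hub site, determined by $\alpha\in\{0,1\}^m$, and at $m$ other sites, determined at site $i$ by a bit $\beta_i$. Suppose that they create a deadlock exactly when $\beta=\alpha$. Let $\alpha$ be uniform, and let $\beta$ differ from it in one uniformly chosen position. Then the expected number of messages sent in the window is at least $(m-20)/16$. ▲

Proof: Let $f_i(b)$ be the first step of the window in which site $i$, given bit $b$, sends a message if no message sent in the window reaches it. Set $f_i(b)=\infty$ if there is no such step. Call $i$ *good* if $f_i(\alpha_i)\le f_i(1-\alpha_i)$. The number $g$ of good sites satisfies $\mathbb Eg\ge m/2$.

Fix $\alpha$. Let $R$ be the execution with $\beta=\alpha$, and let $R_i$ be the execution in which only $\beta_i$ is flipped. Let $\tau_i$ be the first step of the window in which a message is sent to or by site $i$ in $R$, or $\infty$ if there is none. Then $f_i(\alpha_i)\ge\tau_i$.

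If $i$ is good, then also $f_i(1-\alpha_i)\ge\tau_i$. By induction on the steps, site $i$ sends nothing in the window before $\tau_i$ in $R_i$, and all other sites behave identically in $R$ and $R_i$ through step $\tau_i$.

Fix a site that raises an alarm in the window in $R$. Every other good site $i$ has $\tau_i<\infty$, since otherwise the same alarm would be raised, falsely, in $R_i$. So the set $S$ of good sites with finite $\tau_i$ has size $g'\ge g-1$.

For each $j\in S$, fix a message $M_j$ sent to or by $j$ at step $\tau_j$ in $R$. There are at least $g'(g'-1)/2$ ordered pairs of distinct sites $i,j\in S$ with $\tau_j\le\tau_i$. For each such pair, $M_j$ is also sent in $R_i$ unless its sender is $i$. This exception removes at most $g'$ pairs. One message can serve as $M_j$ for at most two values of $j$. Hence the windows of $R_1,\dots,R_m$ together contain at least
$$\frac{g'(g'-3)}4\ \ge\ \frac{g^2-5m}4$$
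messages. Since $\mathbb Eg^2\ge m^2/4$, dividing by $m$ gives the claim. ■

**Theorem 4.** For every sufficiently large $n$, and for each of the OR and generalized models, there is a system of capacity at most $n$ with the following property. For every $W\ge n$, every finite $\Delta$ and every $\Delta$-correct detector, possibly randomized, some run with at most $W$ remote requests and no aborts has cost
$$\Omega(W\sqrt n)\ \text{ in the OR model},\qquad \Omega(Wn/\log^2n)\ \text{ in the generalized model}.$$
The constants do not depend on $\Delta$. The second bound holds even if every condition is a plain AND or a plain OR. ▲

Proof: Both systems have a hub and $2m$ outer sites. The hub has a running process $c$. Outer site $i$ has running *switch* processes $s_{i,j,b}$, for $1\le j\le m$ and $b\in\{0,1\}$. It also has processes $p_{i,0},\dots,p_{i,d}$, where $p_{i,l}$ is blocked on a running process $q_{i,l}$ at the hub. Each pair $(j,b)$ is assigned a set $I_{j,b}\subseteq\{1,\dots,d\}$. The rest of the construction depends on the model.

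*OR model.* Let $d=0$, so that every $I_{j,b}$ is empty. For each switch, a hub process $w_{i,j,b}$ is blocked on $s_{i,j,b}$. The capacity needed is $4m(2m+1)$, so we can take $m=\Theta(\sqrt n)$.

*Generalized model.* Let $d=2\lceil\log_2(2m)\rceil$, and let the $2m$ sets $I_{j,b}$ be distinct and of size $d/2$. At site $i$, a process $v_{i,j,b}$ waits for the AND of $s_{i,j,b}$ and the $p_{i,l}$ with $l\in I_{j,b}$. A process $u_i$ waits for the OR of all the $v_{i,j,b}$. A single hub process $w_i$ is blocked on $u_i$, and we write $w_{i,j,b}=w_i$ for all $j$ and $b$. The capacity needed is $4m(d+2)$, so we can take $m=\Theta(n/\log n)$.

A *sweep* has $m$ stages and begins with all outer sites *active*. Stage $j$ opens a window with the following local events, where $\alpha$ and $\beta$ are indexed by the active sites.

- At each active site $i$, the switch $s_{i,j,\beta_i}$ blocks on $p_{i,0}$.
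- At the hub, $c$ blocks on the OR of the processes $w_{i,j,\alpha_i}$. For each active $i$, every $q_{i,l}$ with $l\notin I_{j,\alpha_i}$ blocks on $c$. This includes $q_{i,0}$.

Suppose that $\beta=\alpha$. Let $D$ contain $c$, the blocked processes $q_{i,l}$, the corresponding $p_{i,l}$, and the processes $s_{i,j,\alpha_i}$ and $w_{i,j,\alpha_i}$ for active $i$. In the OR model, $D$ is a deadlock.

In the generalized model, add $u_i$ and all the $v_{i,j',b}$ for active $i$. The process $v_{i,j,\alpha_i}$ needs a switch in $D$. Every other $v_{i,j',b}$ needs some $p_{i,l}\in D$, because $I_{j',b}\not\subseteq I_{j,\alpha_i}$. So $D$ is again a deadlock.

Suppose instead that $\beta_i\ne\alpha_i$ for some active $i$. Then $s_{i,j,\alpha_i}$ is running, and so are the $q_{i,l}$ with $l\in I_{j,\alpha_i}$. A sequence of grants can therefore release $w_{i,j,\alpha_i}$, and then $c$. After that it can release all the $q$, all the $p$, all the switches, and the remaining processes. There is no deadlock.

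Lemma 5 thus applies, and we choose $\alpha$ and $\beta$ as in that lemma. Let $i$ be the site at which they differ. After the window, carry out the grants through site $i$ that release $c$. Let $c$ release the blocked processes $q$, which make no further grants, and declare site $i$ inactive. At every other active site, the only lasting change is that one switch of stage $j$ is blocked.

More than $m$ sites are active in every stage. The expected cost of a sweep is therefore at least $m(m-20)/16$.

Setting up either system takes at most $n/2$ remote requests. In the generalized model we release all processes after each sweep and set the system up again. This allows at least $W/n$ sweeps, for a cost of $\Omega(Wm^2/n)=\Omega(Wn/\log^2n)$.

In the OR model the initial state can be restored more cheaply. Each $q_{i,0}$ grants $p_{i,0}$, which releases its switches and requests $q_{i,0}$ again. The $m$ released processes $w_{i,j,b}$ then repeat their requests. This takes $3m$ remote requests. At least $W/(6m)$ sweeps are therefore possible, for a cost of $\Omega(Wm)=\Omega(W\sqrt n)$. ■

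Setting $A=0$ and $W\ge n$ in Theorems 1–4 gives Table 1.

## 5 Conclusion

When a schedule may depend on what the sites observe, the message cost of deadlock detection can be bounded independently of the number of local waits. In the network model studied here, and for runs with at least $n$ remote requests, the AND model costs $\Theta(\log n)$ messages per remote request and $\Theta(n)$ per abort in the worst case. Without aborts, the OR and generalized models cost $\sqrt n$ and $n$ messages per remote request, up to logarithmic factors. Bounds per initiation hide this separation, since they are linear in the number of edges in all three models.

The results also clarify the tradeoff between detection cost and persistence time studied in [1]. In the worst case over runs, a longer detection delay saves at most a constant factor in the AND model and logarithmic factors in the OR and generalized models. The runs that show this are slow, with pauses of length $\Delta$. Under heavy load and a fixed $\Delta$, periodic polling at $O(k/\Delta)$ messages per step can still be cheaper.

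Several questions remain. The OR and generalized bounds have logarithmic gaps, and the exact cost of an abort is determined here only for the AND model. Our detectors use long messages and heavy computation at a coordinator. It would be valuable to know whether the same numbers of messages can be achieved with short messages, little computation and tolerance of failures.

## References

[1] Y. Ling, S. Chen and C.-Y. J. Chiang. On optimal deadlock detection scheduling. *IEEE Transactions on Computers* 55(9), 2006. arXiv:1008.0451.

[2] E. Knapp. Deadlock detection in distributed databases. *ACM Computing Surveys* 19(4), 1987.

[3] K. M. Chandy, J. Misra and L. M. Haas. Distributed deadlock detection. *ACM Transactions on Computer Systems* 1(2), 1983.

[4] G. Bracha and S. Toueg. Distributed deadlock detection. *Distributed Computing* 2(3), 1987.

[5] A. D. Kshemkalyani and M. Singhal. A one-phase algorithm to detect distributed deadlocks in replicated databases. *IEEE Transactions on Knowledge and Data Engineering* 11(6), 1999.

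[6] E. Cohen, A. Fiat, H. Kaplan and L. Roditty. A labeling approach to incremental cycle detection. arXiv:1310.8381, 2013.

[7] D. A. Menascé and R. R. Muntz. Locking and deadlock detection in distributed data bases. *IEEE Transactions on Software Engineering* 5(3), 1979.

[8] R. Obermarck. Distributed deadlock detection algorithm. *ACM Transactions on Database Systems* 7(2), 1982.

[9] P. C. Kanellakis and C. H. Papadimitriou. The complexity of distributed concurrency control. *SIAM Journal on Computing* 14(1), 1985.

[10] I. Sharfman, A. Schuster and D. Keren. A geometric approach to monitoring threshold functions over distributed data streams. *ACM Transactions on Database Systems* 32(4), 2007.

[11] G. Cormode, S. Muthukrishnan and K. Yi. Algorithms for distributed functional monitoring. *ACM Transactions on Algorithms* 7(2), 2011.

[12] J. Blikstad, J. van den Brand, Y. Efron, S. Mukhopadhyay and D. Nanongkai. Nearly optimal communication and query complexity of bipartite matching. *FOCS*, 2022. arXiv:2208.02526.

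[13] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan and G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811, 2022.

[14] S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*, 2015.

[15] L. Chen, R. Kyng, Y. P. Liu, S. Meierhans and M. Probst Gutenberg. Almost-linear time algorithms for incremental graphs: cycle detection, SCCs, s-t shortest path, and minimum-cost flow. *STOC*, 2024.

[16] W. Maass. On-line learning with an oblivious environment and the power of randomization. *COLT*, 1991.

[17] J. Vuillemin. A data structure for manipulating priority queues. *Communications of the ACM* 21(4), 1978.

[18] A. C.-C. Yao. Probabilistic computations: toward a unified measure of complexity. *FOCS*, 1977.

[19] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30(3), 2007.
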